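\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Joint law of eigenvalues for discrete and other non-Gaussian data: a strong invariance principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical joint densities of sample covariance eigenvalues assume Gaussian data. For discrete data there is no density, and universality is known only for particular statistics. This paper shows that the whole joint law is universal. For i.i.d.\ entries with finite moments, and dimension proportional to the sample size $n$, the spectrum can be coupled to a Wishart spectrum so that, after an explicit kurtosis correction, all eigenvalues agree simultaneously to within $n^{-1-c}$. This is below the typical spacing. No smoothness is assumed, and matrices of random signs are included.
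\end{abstract}

\section{Introduction}

Exact distribution theory for the eigenvalues of a sample covariance matrix rests on the Gaussian model. The null density dates from 1939, and \citet{james} expressed the non-null densities through hypergeometric functions of matrix argument. For rank one alternatives, \citet{dj} reduced these functions to one contour integral. That formula led to limiting likelihood ratios and power envelopes in all of James' cases \citep{jo}, extending work of \citet{omh} on principal components.

These results concern all $p$ eigenvalues at once. The data to which eigenvalue methods are applied, such as genotypes, binary responses or quantized signals, are often discrete. Random matrix theory shows that certain features of the Gaussian law persist for such data: the largest eigenvalue, a bounded number of spacings, a smooth linear statistic. It leaves open whether the joint law persists. It does not even tell us whether a typical Wishart spectrum lies within a small fraction of a spacing of the spectrum of \emph{some} matrix of signs.

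We show that the joint law does persist. The sample eigenvalues can be constructed together with those of a Wishart matrix so that every one of them is matched to within $n^{-1-c}$, once an explicit correction of order $1/n$ is made. The entry distribution enters only through its fourth moment.

Here are two consequences.
\begin{itemize}
\item[(i)] Statistics of the whole spectrum are universal. Whatever the kurtosis, all $p-1$ spacings agree with the Wishart spacings to within $O(n^{-1-c})$. The largest deviation of an eigenvalue from its classical location, in units of the local mean spacing, differs from its Wishart counterpart by $O_P(1)$, and by $o_P(1)$ if the fourth cumulant vanishes.
\item[(ii)] When the fourth cumulant vanishes, the non-null Gaussian densities describe non-Gaussian data under randomly oriented alternatives. The Gaussian power envelope then bounds every eigenvalue test that is stable under very small perturbations.
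\end{itemize}

Section \ref{sec:main} states the result and reduces it to two propositions. Section \ref{sec:example} applies it to the spiked covariance model. Section \ref{sec:add}, which contains the main new argument, shows that a Gaussian component can be added to the data without disturbing the joint law. Section \ref{sec:div} treats data having such a component.

\section{Strong approximation of the spectrum}
\label{sec:main}

Let $x$ be a real random variable with mean $0$, variance $1$ and all moments finite. Put
\[
\kappa=\E x^4-3\ge -2,\qquad \beta=(1+\kappa/2)^{1/2}.
\]
Let $X$ be a $p\times n$ matrix of independent copies of $x$, and let $Z$ be a $p\times n$ matrix of independent $N(0,1)$ variables. We suppose that $\gamma=p/n$ stays in a compact subset of $(0,1)$. Ratios greater than one are covered by transposition. Write $\lambda_1\ge\dots\ge\lambda_p$ and $\mu_1\ge\dots\ge\mu_p$ for the eigenvalues of $XX'/n$ and $ZZ'/n$, and set $\bar\mu=p^{-1}\sum\mu_a$. The correction for kurtosis is the map
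\begin{equation}
\label{eq:T}
T_\kappa(Z)=Z+\frac{(\beta-1)(\bar\mu-1)}{2}\,Z+\frac{\kappa}{4p}\Bigl(\frac{ZZ'}{n}-(1+\gamma)I\Bigr)Z,
\end{equation}
which is the identity when $\kappa=0$.

\begin{theorem}
\label{th:main}
There is an absolute constant $c>0$ such that the following hold for all large $n$.

(i) $X$ and $Z$ can be defined on one probability space so that, with probability at least $1-n^{-c}$,
\begin{equation}
\label{eq:main}
\max_{1\le a\le p}\Bigl|\lambda_a-\mu_a\Bigl\{1+(\beta-1)(\bar\mu-1)+\frac{\kappa}{2p}(\mu_a-1-\gamma)\Bigr\}\Bigr|\le n^{-1-c}.
\end{equation}

(ii) Let $O_1,O_2$ be Haar orthogonal matrices, independent of each other and of $X$. Then $O_1XO_2$ and $Z$ can be coupled so that, with probability at least $1-n^{-c}$, the operator norm satisfies
\[
n^{-1/2}\|O_1XO_2-T_\kappa(Z)\|\le n^{-1-c}.
\]
\end{theorem}

For discrete $x$ the two spectra have mutually singular laws, so some error in \eqref{eq:main} is unavoidable. The constant $c$ given by the proof is small, and we have not tried to optimize it.

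Several marginal aspects of \eqref{eq:main} are well known. Local statistics are universal by \citet{tv}, \citet{esyy} and \citet{py}. The kurtosis terms correspond to those in the central limit theorem for linear statistics \citep{lp}. The closest results on many eigenvalues at once concern Wigner matrices. \citet{beyy} and \citet{bour} couple spectra through Dyson Brownian motion, and \citet{blz} obtain universality of the maximum of the characteristic polynomial up to tightness. These couplings need a Gaussian component in the entries. For general entries, \citet{llm} prove a comparison theorem for particular extremal statistics, such as the largest gap. I know of no earlier approximation of the full joint law below the spacing scale for discrete entries.

\medskip
The proof needs some notation. For a $p\times n$ matrix $Y$, let $\sigma(Y)\in\mR^p$ list the singular values of $Y/\sqrt n$ in decreasing order. For random vectors in $\mR^p$ put
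\[
d(U,V)=\inf\E\min\{1,\,n\|U-V\|_\infty\},
\]
the infimum being over couplings. By Kantorovich duality, $d(U,V)$ is the supremum of $\E\phi(nU)-\E\phi(nV)$ over functions $\phi:\mR^p\to[0,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. We call these \emph{test functions}.

A law on $\mR$, possibly depending on $n$, is \emph{standard} if it has mean $0$ and variance $1$ and each of its moments is bounded in $n$. Two standard laws $\nu,\tilde\nu$ are \emph{$t$-close} if their third moments agree and
\begin{equation}
\label{eq:close}
\Bigl|\int F\,\dd(\nu-\tilde\nu)\Bigr|\le t\int(|F|+|F'|+|F''|)\,\dd\varpi
\end{equation}
whenever $F\in C^2$ and $F,F',F''$ grow at most polynomially. Here $\varpi$ is a positive measure whose mass and moments are bounded in $n$.

We write $A\prec B$, or $A=O_\prec(B)$, if $\mP(|A|>n^\varepsilon B)\le n^{-D}$ for all $\varepsilon,D>0$ and large $n$. This is understood uniformly in indices, and in standard laws with given moment bounds. The variables concerned have moments bounded by powers of $n$, so such bounds pass to expectations. Throughout, $Z_1$ is a copy of $Z$ and $g\sim N(0,I_p)$, each independent of everything else.

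\begin{proposition}
\label{pr:add}
Let $\delta=n^{-c_0}$ with fixed $0<c_0\le1/200$. Let $Y$ and $\tilde Y$ have i.i.d.\ entries, with $t$-close standard laws. Then for $\delta^2/n\le\tau\le1$,
\[
d\bigl(\sigma(Y)+\sqrt{\tau/n}\,g,\ \sigma(\tilde Y)+\sqrt{\tau/n}\,g\bigr)\prec\delta+t\,\delta^{-4}\bigl(n^{-1/96}\tau^{-1}+\tau^{-1/2}\bigr).
\]
\end{proposition}

\begin{proposition}
\label{pr:div}
There is an absolute constant $\omega\in(0,1/48]$ with the following property. If $Y$ has i.i.d.\ standard entries with fourth cumulant $\kappa$, and $n^{-\omega}\le\tau\le2n^{-\omega}$, then
\[
d\bigl(\sigma(Y+\sqrt\tau Z_1),\ \sigma(T_\kappa(Z)+\sqrt\tau Z_1)\bigr)\prec\tau .
\]
\end{proposition}

\textbf{Proof of Theorem \ref{th:main}.}
The propositions are proved in Sections \ref{sec:add} and \ref{sec:div}. The factor $n^{-1/96}$ in the first allows $t$ to exceed $\tau$ by a power of $n$. We use this to build up a Gaussian component in finitely many steps.

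By orthogonal invariance of $Z_1$, the vector $\sigma(Y+\sqrt\tau Z_1)$ has the law of the singular values of $[\diag\sigma(Y),0]+\sqrt{\tau/n}\,Z_1$. Separate the diagonal of $Z_1$ from its other entries. Weyl's inequality then gives
\begin{equation}
\label{eq:weyl}
d\bigl(\sigma(Y+\sqrt\tau Z_1),\sigma(\tilde Y+\sqrt\tau Z_1)\bigr)\le d\bigl(\sigma(Y)+\sqrt{\tau/n}\,g,\ \sigma(\tilde Y)+\sqrt{\tau/n}\,g\bigr).
\end{equation}

For $0<t\le1/2$, form $X^{[t]}$ by replacing each entry of $X$, independently with probability $t$, by a two-valued variable with mean $0$, variance $1$ and third moment $t^{-1}\{(1-t)^{-3/2}-(1-t)\}\E x^3$. This number is bounded in $t$. The entries of $X^{[t]}$ are therefore standard, with third moment $(1-t)^{-3/2}\E x^3$. Put $X^{[0]}=X$ and
\[
X_t=\sqrt{1-t}\,X^{[t]}+\sqrt t\,Z_1 .
\]
If $0\le s<t$ and $\tau=s/(1-s)$, then $X_s$ and $X_t$ are distributed as $\sqrt{1-s}\,(Y+\sqrt\tau Z_1)$ and $\sqrt{1-s}\,(\tilde Y+\sqrt\tau Z_1)$, where
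\[
Y=X^{[s]},\qquad \tilde Y=\Bigl(\frac{1-t}{1-s}\Bigr)^{1/2}X^{[t]}+\Bigl(\frac{t-s}{1-s}\Bigr)^{1/2}Z,
\]
with $Z$ independent of $X^{[t]}$. The entry laws of $Y$ and $\tilde Y$ are $t$-close. Indeed their third moments agree, and each replacement is a mixture with weight at most $t$. Also $\tilde Y$ arises from $X^{[t]}$ by running the Ornstein--Uhlenbeck process, with generator $F''(x)-xF'(x)$, for a time $O(t)$.

Take $\delta=n^{-\omega/20}$, $t_1=1/n$ and $t_{k+1}=\min(n^{\omega/4}t_k,\,n^{-\omega})$. Apply Proposition \ref{pr:add} to $X$ and $X_{t_1}$ with $\tau=\delta^2/n$. The added noise satisfies $n\|\sqrt{\tau/n}\,g\|_\infty\prec\delta$, so $d(\sigma(X),\sigma(X_{t_1}))\prec\delta$. For the later steps, \eqref{eq:weyl} and Proposition \ref{pr:add} give
\[
d(\sigma(X_{t_k}),\sigma(X_{t_{k+1}}))\prec\delta+\delta^{-4}\bigl(n^{\omega/4-1/96}+n^{-3\omega/8}\bigr)\prec\delta .
\]
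A bounded number of steps reaches $t=n^{-\omega}$, and so $d(\sigma(X),\sigma(X_t))\prec\delta$.

Now put $\tau=t/(1-t)$ and apply Proposition \ref{pr:div} to $X^{[t]}$, whose fourth cumulant is $\kappa_*=\kappa+O(\tau)$. At a cost $O_\prec(\tau)$, it replaces $X_t$ by $(T_{\kappa_*}(Z)+\sqrt\tau Z_1)/\sqrt{1+\tau}$. The matrix $Z_2=(Z+\sqrt\tau Z_1)/\sqrt{1+\tau}$ is again standard Gaussian. We have $\|Z_2-Z\|\prec\sqrt{n\tau}$ and $\bar\mu-1\prec1/n$, and the values of $\bar\mu$ for $Z$ and $Z_2$ differ by $O_\prec(\sqrt\tau/n)$. Hence, by \eqref{eq:T},
\[
\frac{T_{\kappa_*}(Z)+\sqrt\tau Z_1}{\sqrt{1+\tau}}-T_\kappa(Z_2)=\frac{T_{\kappa_*}(Z)-Z}{\sqrt{1+\tau}}-(T_\kappa(Z_2)-Z_2)
\]
has norm $O_\prec(\sqrt{\tau/n})$. This contributes $O_\prec(\sqrt\tau)$ to $d$. We conclude that
\begin{equation}
\label{eq:dfinal}
d\bigl(\sigma(X),\sigma(T_\kappa(Z))\bigr)\prec n^{-\omega/20}.
\end{equation}

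Outside an event of probability $O(n^{-D})$ for every $D$, the vector $\sigma(T_\kappa(Z))$ has entries $\sqrt{\mu_a}+\Delta(\sqrt{\mu_a})$, where
\begin{equation}
\label{eq:Delta}
\Delta(E)=E\Bigl\{\frac{(\beta-1)(\bar\mu-1)}2+\frac{\kappa}{4p}(E^2-1-\gamma)\Bigr\}.
\end{equation}
Since $\Delta\prec1/n$ on bounded sets, part (i) follows from \eqref{eq:dfinal} by Markov's inequality and squaring. Both matrices in part (ii) are invariant in law under left and right orthogonal transformations. We may therefore couple their singular values by \eqref{eq:dfinal} and give them the same Haar singular vectors. \qed

\section{Example}
\label{sec:example}

Consider the detection of a covariance spike, the ${}_0F_0$ case of \citet{james}. We observe $\Sigma^{1/2}X$, where $\Sigma=I+h\psi\psi'$ with fixed $h\ge0$, and $\psi$ is an independent uniformly distributed unit vector. Suppose that $\kappa=0$. For instance, $x$ may take the values $0$ and $\pm\sqrt3$ with probabilities $2/3$ and $1/6$ each.

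By Theorem \ref{th:main}(ii) and Weyl's inequality, the sample eigenvalues can be placed within $O(n^{-1-c})$ of those of $W_p(n,\Sigma)/n$, with probability tending to one. For $h>0$ the joint density of the latter is the null Wishart density multiplied by
\[
\Gamma\Bigl(\frac p2\Bigr)\Bigl(\frac{2(1+h)}{nh}\Bigr)^{p/2-1}\frac{(1+h)^{-n/2}}{2\pi i}\int\exp\Bigl\{\frac{nhz}{2(1+h)}\Bigr\}\prod_a(z-\mu_a)^{-1/2}\dd z,
\]
where the contour starts and ends at $-\infty$ and passes counterclockwise around the eigenvalues \citep{omh,dj}. So the contour formula describes the discrete model at a resolution finer than the eigenvalue spacing.

Now let $\mathcal R\subset\mR^p$ be any rejection region based on the eigenvalues. Suppose that its $n^{-1-c/2}$-neighborhood in $\|\cdot\|_\infty$ has null probability at most $\alpha$. By the coupling, the neighborhood of half that radius has size at most $\alpha+o(1)$ in the Gaussian model. Its Gaussian power is at least the power of $\mathcal R$, less $o(1)$. If $\gamma$ converges and $h<\lim\sqrt\gamma$, the Gaussian power envelope of \citet{omh} therefore gives
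\[
\mP_h(\mathcal R)\le1-\Phi\Bigl(\Phi^{-1}(1-\alpha)-\sqrt{-\tfrac12\log(1-h^2/\gamma)}\Bigr)+o(1).
\]
Some stability condition on $\mathcal R$ is needed. For finitely supported $x$ the null spectrum takes only finitely many values, so exact arithmetic would detect any such spike.

The same coupling applies to any bounded $\Sigma$ with Haar eigenvectors, and to any mean matrix of norm $O(\sqrt n)$ with Haar singular vectors. For $\kappa\ne0$ the Gaussian noise is replaced by $T_\kappa(Z)$. Alternatives with fixed directions are not covered.

\textit{Remark.} The constants in \eqref{eq:main} can be checked against the first two traces. The Marchenko--Pastur law has moments $1$, $1+\gamma$, $1+3\gamma+\gamma^2$. Summing \eqref{eq:main} gives $\sum\lambda_a-p=\beta(\sum\mu_a-p)+o_P(1)$, in agreement with the exact variance $(2+\kappa)\gamma$. In particular the correction cannot be omitted when $\kappa\neq0$. The last term in braces increases $\sum\lambda_a^2$ by $\kappa\gamma+o_P(1)$, in agreement with $\E\sum\lambda_a^2=p+\gamma(p+1+\kappa)$.

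\section{Adding a Gaussian component}
\label{sec:add}

Here we prove Proposition \ref{pr:add}. We replace entries one at a time, as in \citet{chat} and \citet{tv}, using the Bernoulli interpolation of \citet{ky}.

The difficulty is the dimension. Changing one entry moves each coordinate of $n\sigma$ by about $n^{-1/2}$, so the whole vector takes a step of Euclidean length about one. A random walk on $\mathbb Z^p$ has steps of the same length, and its law is not close to a smooth law at any finer scale. This is the lattice obstruction in the high dimensional central limit theorem \citep{zhai}. We overcome it by showing that the \emph{direction} of a step cannot be guessed from the rounded spectrum, even with exponentially many guesses.

\subsection{Known estimates}

Let $Y$ have i.i.d.\ standard entries, and write $Y/\sqrt n=\sum_a\sigma_au_av_a'$. Put
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},\qquad G(z)=(H-z)^{-1}.
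\]
The eigenvalues of $H$ are $\pm\sigma_a$ and $n-p$ zeros. As an index, $i$ always refers to a row of $Y$ and the first block of $H$. Likewise $j$ refers to a column of $Y$ and the second block.

The Marchenko--Pastur density of singular values is
\[
\rho(E)=\frac{2\sin\vartheta}{\pi\sqrt\gamma\,E},\qquad E^2=1+\gamma+2\sqrt\gamma\cos\vartheta,\quad0\le\vartheta\le\pi .
\]
Define $\xi_a$ in its support by $\int_{\xi_a}^\infty\rho=a/p$. Let $q(z)$ be the solution of $z^2=1+\gamma+\gamma q+1/q$ that is analytic in the upper half plane and vanishes at infinity. It is H\"older continuous of order $1/2$ up to the real axis. For $E>0$ it equals $\gamma^{-1/2}e^{-i\vartheta}$ on the support of $\rho$, and is real elsewhere.

We use three results of \citet[Theorems 2.10, 2.8, 2.4 and Remark 2.11]{bekyy}. In the present normalization they read
\begin{align}
|\sigma_a-\xi_a|&\prec n^{-2/3}\min(a,p+1-a)^{-1/3},\label{eq:rig}\\
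|\langle u_a,e\rangle|+|\langle v_a,\tilde e\rangle|&\prec n^{-1/2},\label{eq:deloc}\\
G_{ii}(z)G_{jj}(z)-q(z)&\prec(n\im z)^{-1/2}.\label{eq:local}
\end{align}
Here $e,\tilde e$ are deterministic unit vectors, and \eqref{eq:local} holds for $\xi_p\le\operatorname{Re}z\le3$ and $n^{-1/2}\le\im z\le1$. From \eqref{eq:rig}, simultaneously for all intervals $I$,
\begin{equation}
\label{eq:count}
\#\{a:\sigma_a\in I\}-\#\{a:\xi_a\in I\}\prec1,\qquad\#\{a:\sigma_a\in I\}\prec1+n|I| .
\end{equation}

The number of eigenvalues $\lambda$ of $H$ above $E$, smoothed by the Poisson kernel $P_\eta(E)=\eta/\{\pi(E^2+\eta^2)\}$, is
\[
N_\eta(E)=\frac1\pi\sum_\lambda\arg(z-\lambda),\qquad z=E+i\eta .
\]
Adding $s$ to the entry $Y_{ij}$ is a rank one perturbation of $Y$. The ratio of the characteristic polynomials is then a $2\times2$ determinant, and $N_\eta(E)$ changes by
\begin{equation}
\label{eq:rankone}
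\frac1\pi\im\log\Bigl\{\Bigl(1+\frac{sG_{ij}(z)}{\sqrt n}\Bigr)^2-\frac{s^2G_{ii}(z)G_{jj}(z)}n\Bigr\}.
\end{equation}
We write $\partial_{ij}$ for $\partial/\partial Y_{ij}$, and $|\cdot|$ for the Euclidean norm.

\subsection{Two regularizations}

First, every test function can be given a second derivative that is bounded with respect to $\|\cdot\|_\infty$. The envelope argument is of the kind used by \citet{am}.

\begin{lemma}
\label{le:test}
Every test function is within $\delta$ of a smooth function $\varphi$ such that
\begin{equation}
\label{eq:C11}
|D\varphi[v]|\le\|v\|_\infty,\qquad|D^2\varphi[v,w]|\le K\|v\|_\infty\|w\|_\infty,\qquad K=C\delta^{-1}\log p .
\end{equation}
\end{lemma}

\textbf{Proof.}
Let $\ell=\log p$, so that $\|v\|_\infty\le\|v\|_\ell\le e\|v\|_\infty$. Write $\nabla_v^2f(y)=f(y+v)+f(y-v)-2f(y)$. The $2$-smoothness inequality for this norm is $\nabla_v^2\|\cdot\|_\ell^2\le2(\ell-1)\|v\|_\ell^2$ \citep{bcl}. For a test function $\phi$ define
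\[
\phi_+(y)=\inf_v\bigl\{\phi(y+v)+\|v\|_\ell^2/\delta\bigr\}+\delta/4,\qquad
\phi_-(y)=\sup_v\bigl\{\phi(y+v)-\|v\|_\ell^2/\delta\bigr\}-\delta/4 .
\]
Both are $1$-Lipschitz for $\|\cdot\|_\infty$, and $\phi-\delta/4\le\phi_-\le\phi\le\phi_+\le\phi+\delta/4$. With $K_0=2e^2\ell/\delta$ we have $\nabla_v^2\phi_+\le K_0\|v\|_\infty^2$ and $\nabla_v^2\phi_-\ge-K_0\|v\|_\infty^2$.

Let $\mathcal C$ be the class of $1$-Lipschitz functions $f\le\phi_+$ with $\nabla_v^2f\ge-K_0\|v\|_\infty^2$ for all $v$. It contains $\phi_-$ and is closed under suprema, so it has a largest element $f$. For fixed $v$, the function
\[
y\mapsto\tfrac12\bigl\{f(y+v)+f(y-v)-K_0\|v\|_\infty^2\bigr\}
\]
also belongs to $\mathcal C$, by the upper bound on $\nabla_v^2\phi_+$. It is therefore at most $f$. Thus $|\nabla_v^2f|\le K_0\|v\|_\infty^2$. Mollify $f$ and polarize to obtain \eqref{eq:C11}. \qed

\medskip
Next we replace the singular values by smooth functions of $Y$. A different regularization is used for this purpose by \citet{llm}. Take $\eta=\delta/n$. Since $N_\eta$ decreases strictly from $n+p$ to $0$, we can define $y=y(Y)\in\mR^p$ by
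\[
N_\eta(y_a/n)=a-\tfrac12,\qquad a=1,\dots,p .
\]

\begin{lemma}
\label{le:reg}
(i) $\|y-n\sigma\|_\infty\prec\delta$. Each derivative of $y$, as a function of $Y$ or of $\sigma$, is everywhere bounded by a power of $n$.

(ii) For $1\le k\le4$,
\[
\sup_{|s|\le n^{1/4}}\|\partial_{ij}^ky(Y+se_ie_j')\|_\infty\prec\delta^{1-k}n^{-k/2}.
\]

(iii) $\sqrt n\,\partial_{ij}y=J\zeta^{ij}$, where $\zeta^{ij}_b=n\,u_b(i)v_b(j)$. The matrix $J$ depends only on $\sigma$, has absolute row sums at most $1$, and satisfies $\|J\|\prec1$.
\end{lemma}

\textbf{Proof.}
For $L\geq1$,
\[
N_\eta(\sigma_a+L\eta)\le a-1+\frac1\pi\sum_{\lambda\le\sigma_a}\frac{\eta}{L\eta+\sigma_a-\lambda}.
\]
The sum is always at most $2n/L$, and by \eqref{eq:count} it is $O_\prec(L^{-1}+\delta)$. There is a symmetric lower bound at $\sigma_a-L\eta$. Hence $|y_a/n-\sigma_a|$ is always at most $4n\eta$, and is $O_\prec(\eta)$. Since $-N_\eta'(E)\ge P_\eta(E-\sigma_a)$, the quantity $1/|\eta N_\eta'(E)|$ is always $O(n^2)$, and is $O_\prec(1)$, for $|E-y_a/n|\le\eta$. The deterministic bound and implicit differentiation complete the proof of (i).

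By \eqref{eq:count}, $\eta^l\partial_E^lN_\eta\prec1$ near $y_a/n$ for each $l\ge1$. By \eqref{eq:deloc} and \eqref{eq:count}, the entries of $G(z)$ are $O_\prec(1/\delta)$ when $\operatorname{Re}z\ge\xi_p/2$ and $\im z\ge\eta/2$. Use Cauchy's estimate on discs of radius $\eta/2$. For $|s|\le n^{1/4}$ it shows that $\eta^l\partial_E^l\partial_s^k$ of \eqref{eq:rankone} is $O_\prec((\delta\sqrt n)^{-k})$ if $k\ge1$, and is $O_\prec(n^{-1/5})$ if $k=0$. So the root $y_a/n$ moves by less than $\eta$, and the lower bound on the $E$-derivative persists. Implicit differentiation gives $\partial_s^k(y_a/n)\prec\eta(\delta\sqrt n)^{-k}$, which is (ii).

For (iii), differentiate the defining equation to get
\[
J_{ab}=\frac{P_\eta(y_a/n-\sigma_b)-P_\eta(y_a/n+\sigma_b)}{\sum_\lambda P_\eta(y_a/n-\lambda)}.
\]
This is valid also when singular values coincide, since $N_\eta$ is the trace of a smooth function of $H$. The row sums are as claimed. The column sums are $O_\prec(\sum_a\eta P_\eta(y_a/n-\sigma_b))=O_\prec(1)$, by (i) and \eqref{eq:count}. Schur's test bounds $\|J\|$. \qed

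\subsection{Singular vectors cannot be guessed}

The next lemma says that side information of entropy $n^{3/2}$ is of little help in locating the singular vectors.

\begin{lemma}
\label{le:guess}
Let $\mathcal I$ be a function of $Y$ taking at most $\exp(n^{3/2})$ values. Let $W_1,\dots,W_p\in\mR^p$ be functions of $\mathcal I$ with $\sum_b|W_b|^2\le p$. Then
\[
\E\sum_b|\langle u_b,W_b\rangle|\prec n^{31/32}.
\]
\end{lemma}

\textbf{Proof.}
We use the inequality of \citet{marton}: a product law on $M$ coordinates can be coupled to any law having relative entropy $\mathcal K$ with respect to it, so that the expected number of unequal coordinates is at most $(M\mathcal K/2)^{1/2}$. Apply this to the law of $Y$ given $\mathcal I$. The mean relative entropy is the entropy of $\mathcal I$, which is at most $n^{3/2}$. We obtain a copy $\tilde Y$ of $Y$ that is independent of $\mathcal I$ and differs from $Y$ in at most $n^{7/4}$ entries on average. All entries are $O_\prec(1)$, so $\E\|H-\tilde H\|_\HS\prec n^{3/8}$.

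Cover the support of $\rho$ by $O(1/l)$ disjoint intervals $I_k$ of length $l=n^{-1/16}$. Let $\chi_k:\mR\to[0,1]$ be $(1/l)$-Lipschitz, equal to $1$ within distance $l$ of $I_k$, and equal to $0$ beyond distance $2l$. Put $P_k=\sum_a\chi_k(\sigma_a)u_au_a'$, and define $\tilde P_k$ likewise from $\tilde Y$. Now $P_k$ is the upper left block of $\chi_k(|H|)$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Hilbert--Schmidt norm. So $\|P_k-\tilde P_k\|_\HS\le\|H-\tilde H\|_\HS/l$.

By \eqref{eq:rig} we may assume that $P_ku_b=u_b$ whenever $\xi_b\in I_k$. For such $b$,
\[
|\langle u_b,W_b\rangle|\le|(P_k-\tilde P_k)u_b|\,|W_b|+|\tilde P_kW_b| .
\]
Sum over all $b$. As the $u_b$ are orthonormal, the first terms total at most $\sqrt p\,(\sum_k\|P_k-\tilde P_k\|_\HS^2)^{1/2}$, which has expectation $O_\prec(l^{-3/2}n^{7/8})$. Since $\tilde Y$ is independent of $W_b$, \eqref{eq:deloc} and \eqref{eq:count} give $|\tilde P_kW_b|\prec\sqrt l\,|W_b|$. So the second terms total $O_\prec(n\sqrt l)$. Both bounds equal $n^{31/32}$. \qed

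\subsection{Taylor expansion on average}

Let $\varphi$ satisfy \eqref{eq:C11}. Put $r=\sqrt{n\tau}\in[\delta,\sqrt n]$ and $\varphi_r(y)=\E\varphi(y+rg)$. Moving all but two derivatives onto the Gaussian density, and using $|v|\le\sqrt n\|v\|_\infty$, gives
\begin{equation}
\label{eq:Dk}
|D^k\varphi_r[v_1,\dots,v_k]|\le C_kK\tau^{-(k-2)/2}\prod_l\|v_l\|_\infty,\qquad k\ge2 .
\end{equation}
Fix a small $\varepsilon>0$ and put $A=n^\varepsilon$. In the rest of Section \ref{sec:add}, $\lesssim$ denotes an inequality valid for large $n$ up to a factor $A^C$, with $C$ absolute. Define
\begin{align*}
R(y,w,s)&=D^2\varphi_r\Bigl(y+\frac{sw}{\sqrt n}\Bigr)[w,w]-D^2\varphi_r(y)[w,w]-\frac s{\sqrt n}D^3\varphi_r(y)[w,w,w],\\
R^*(y,w)&=\max_{|s|\le2A}|R(y,w,s)| .
\end{align*}
If $\|w\|_\infty\le A^2$, then \eqref{eq:Dk} with $k=4$ gives
\begin{equation}
\label{eq:trivial}
R^*(y,w)\lesssim Kr^{-2}.
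\end{equation}
For the steps that actually occur, this can be improved by a power of $n$.

\begin{lemma}
\label{le:taylor}
If $(i,j)$ is uniformly distributed and independent of $Y$, then
\[
\E R^*\bigl(y(Y),J\zeta^{ij}\bigr)\lesssim Kr^{-2}n^{-1/96}.
\]
\end{lemma}

\textbf{Proof.}
\emph{Rounding.} Let $\Omega$ be the event that $\sigma_1\le3$, that $\|J\|\le A$, and that all entries of all $u_b$ and $v_b$ are at most $A/\sqrt n$ in absolute value. Its complement contributes $O(n^{-D})$ for every $D$.

Partition $[0,3]^p$ into at most $n^{Cp}$ cubes, so small that $y$ and $J$ vary by at most $n^{-20}$ on each. This is possible by Lemma \ref{le:reg}(i). Let $\mathsf c$ be the cube containing $\sigma$, with one extra value for $\Omega^c$. In each cube that occurs on $\Omega$, fix a value of $\sigma$ that occurs on $\Omega$, and let $y^{\mathsf c},J^{\mathsf c}$ correspond to it. Set $w=w^{ij}=J^{\mathsf c}\zeta^{ij}$, with $y^{\mathsf c}=0$ and $J^{\mathsf c}=0$ off $\Omega$. By \eqref{eq:Dk} it suffices to bound $\E R^*(y^{\mathsf c},w)$.

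Let $\pi_{\mathsf c}$ be the law of $w$ given $\mathsf c$. Orthonormality gives $\sum_{ij}\zeta^{ij}(\zeta^{ij})'=n^2I$, so
\begin{equation}
\label{eq:frame}
\|w\|_\infty\le A^2,\qquad\Bigl\|\int ww'\,\dd\pi_{\mathsf c}\Bigr\|\le A^2/\gamma .
\end{equation}
Say that $w$ and $\tilde w$ are \emph{aligned} if $|\langle w,\tilde w\rangle|>n^{1-1/48}$. Call $w$ \emph{heavy} if the set of vectors aligned with it has $\pi_{\mathsf c}$-measure greater than $\exp(-n^{1/4})$.

\emph{Heavy steps are rare.} For each $\mathsf c$ draw a list of $\lceil\exp(n^{1/4})\rceil$ independent vectors from $\pi_{\mathsf c}$. A heavy vector is aligned with some member of its list with probability at least $1/2$. We may therefore fix the lists so that
\[
\mP(w\text{ is heavy})\le2\,\mP(w\text{ is aligned with a member of the list for }\mathsf c).
\]
Fix a column $j$. For each row $i$, let $f^i$ maximize $\langle f,w^{ij}\rangle$ among the members $f$ of the list and their negatives. The variable $\mathcal I=(\mathsf c,f^1,\dots,f^p)$ takes at most $\exp(Cn^{5/4})$ values. Put $W_b(i)=n^{-1/2}((J^{\mathsf c})'f^i)_b$. These are functions of $\mathcal I$, and $\sum_b|W_b|^2\le A^6p$. If $M_j$ is the number of rows for which $w^{ij}$ is aligned with a member of the list, then
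\[
n^{1-1/48}M_j\le\sum_i\langle f^i,w^{ij}\rangle=n^{3/2}\sum_bv_b(j)\langle u_b,W_b\rangle\le An\sum_b|\langle u_b,W_b\rangle| .
\]
Lemma \ref{le:guess} gives $\E M_j\lesssim n^{1/48+31/32}=n^{1-1/96}$. So $w$ is heavy with probability $\lesssim n^{-1/96}$. By \eqref{eq:trivial}, heavy steps contribute no more than is claimed.

\emph{The other steps.} We use a truncated second moment calculation. Condition on $\mathsf c$ and write $y=y^{\mathsf c}$. Let $s=s(w)$ attain the maximum in $R^*$. Let $\iota=\iota(w)$ be the sign of $R(y,w,s)$ if $w$ is not heavy, and $0$ if it is heavy. We must bound $\int\iota R\,\dd\pi_{\mathsf c}$. Put
\[
h=\frac{sw}{r\sqrt n},\qquad L_h(g)=e^{\langle h,g\rangle-|h|^2/2}-1-\langle h,g\rangle,\qquad M(g)=D^2\varphi(y+rg).
\]
The formula for a Gaussian shift gives $R(y,w,s)=\E_g\{w'M(g)w\,L_h(g)\}$. Thus, if $M_a$ is row $a$ of $M$,
\[
\int\iota R\,\dd\pi_{\mathsf c}=\E_g\sum_a\langle M_a(g),\Gamma_a(g)\rangle,\qquad\Gamma_a(g)=\int\iota\,w_a\,w\,L_h(g)\,\dd\pi_{\mathsf c}.
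\]
For a vector $e$ of independent random signs, Khintchine's inequality and \eqref{eq:C11} give $\sum_a|M_a|\le C\,\E_e\|Me\|_1\le CK$. With $\ell=\log p$ we obtain
\begin{equation}
\label{eq:max}
\int\iota R\,\dd\pi_{\mathsf c}\le CK\,\E_g\max_a|\Gamma_a|\le CeK\max_a\bigl(\E_g|\Gamma_a|^\ell\bigr)^{1/\ell}.
\end{equation}

The Ornstein--Uhlenbeck operator with correlation $(\ell-1)^{-1/2}$ is a contraction from $L^2$ to $L^\ell$ \citep{nelson}. Its kernel is positive, so this holds for vector valued functions too. It sends $L_{\sqrt{\ell-1}\,h}$ to $L_h$. Also $\E_gL_hL_{\tilde h}=e^{\langle h,\tilde h\rangle}-1-\langle h,\tilde h\rangle$. Let $w,\tilde w$ be independent with law $\pi_{\mathsf c}$, and put
\[
Q=\langle w,\tilde w\rangle/n,\qquad\Theta=(\ell-1)\langle h,\tilde h\rangle=(\ell-1)s\tilde sQ/r^2 .
\]
Then
\[
\bigl(\E_g|\Gamma_a|^\ell\bigr)^{2/\ell}\le\E\bigl\{\iota\tilde\iota\,w_a\tilde w_a\,nQ\,(e^\Theta-1-\Theta)\bigr\}\lesssim nr^{-4}\,\E\bigl\{|\iota|\,|Q|^3e^{|\Theta|}\bigr\}.
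\]
Recall that $r^{-2}\le n^{1/100}$ and that $\varepsilon$ is small. If $w,\tilde w$ are not aligned, then $|Q|\le n^{-1/48}$ and $|\Theta|\le1$. By \eqref{eq:frame}, $\E Q^2\lesssim1/n$. Such pairs therefore contribute $\lesssim r^{-4}n^{-1/48}$. Aligned pairs with $\iota\ne0$ have probability at most $\exp(-n^{1/4})$, while always $|Q|\le A^4$ and $|\Theta|\le n^{1/50}$. Their contribution is smaller than any power of $n$. Taking square roots and using \eqref{eq:max} finishes the proof. \qed

\subsection{Replacement step}

By Lemmas \ref{le:test} and \ref{le:reg}(i), at a cost $O_\prec(\delta)$ it is enough to compare $\E\varphi_r(y(Y))$ with $\E\varphi_r(y(\tilde Y))$. Let $\nu,\tilde\nu$ be the two entry laws. For $0\le\theta\le1$, let $Y$ now have i.i.d.\ entries with the standard law $(1-\theta)\nu+\theta\tilde\nu$. Then
\begin{equation}
\label{eq:interp}
\frac{\dd}{\dd\theta}\E\varphi_r(y(Y))=\sum_{ij}\E\int F_{ij}(x-Y_{ij})\,\dd(\tilde\nu-\nu)(x),
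\end{equation}
where $F_{ij}(s)=\varphi_r(y(s))$ and $y(s)=y(Y+se_ie_j')$.

Three moments agree, so we may subtract from $F=F_{ij}$ its cubic Taylor polynomial at $0$ and then apply \eqref{eq:close}. Values $|x|>A$ or $|Y_{ij}|>A$ are harmless, by the moment bounds and Lemma \ref{le:reg}(i). Each term of \eqref{eq:interp} is thus, in absolute value,
\[
\lesssim t\,\E\max_{|s|\le2A}|F''(s)-F''(0)-sF'''(0)|+n^{-10}.
\]

Compare $F$ with $F_0(s)=\varphi_r(y(0)+s\dot y(0))$, where dots denote derivatives in $s$. By Lemma \ref{le:reg}(iii), the maximum above for $F_0$ is exactly $R^*(y(Y),J\zeta^{ij})/n$. Next,
\begin{align*}
F^{(4)}={}&D^4\varphi_r[\dot y,\dot y,\dot y,\dot y]+6D^3\varphi_r[\dot y,\dot y,\ddot y]\\
&+3D^2\varphi_r[\ddot y,\ddot y]+4D^2\varphi_r[\dot y,y^{(3)}]+D\varphi_r[y^{(4)}].
\end{align*}
By \eqref{eq:C11}, \eqref{eq:Dk} and Lemma \ref{le:reg}(ii), the last four terms are $O_\prec(K\delta^{-3}\tau^{-1/2}n^{-2})$. For $|s|\le2A$, both $\dot y(s)-\dot y(0)$ and $y(s)-y(0)-s\dot y(0)$ are $O_\prec(A^2\delta^{-1}n^{-1})$ in $\|\cdot\|_\infty$. So the first term differs from $F_0^{(4)}$ by
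\[
O_\prec\bigl(A^2K\delta^{-1}(\tau^{-1}n^{-5/2}+\tau^{-3/2}n^{-3})\bigr)=O_\prec\bigl(A^2K\delta^{-3}\tau^{-1/2}n^{-2}\bigr),
\]
where we used $n\tau\ge\delta^2$. Now sum over $(i,j)$ and apply Lemma \ref{le:taylor}, with $r^2=n\tau$:
\[
\Bigl|\frac{\dd}{\dd\theta}\E\varphi_r(y(Y))\Bigr|\lesssim tK\bigl(n^{-1/96}\tau^{-1}+\delta^{-3}\tau^{-1/2}\bigr)+n^{-8}.
\]
Since $K\prec1/\delta$ and $\varepsilon$ is arbitrarily small, Proposition \ref{pr:add} follows. \qed

\section{Data with a Gaussian component}
\label{sec:div}

Here we prove Proposition \ref{pr:div}. Fix a test function $\phi$. For a $p\times n$ matrix $B$ and for $x\in\mR^p$, put
\[
F(B)=\E\phi\bigl(n\sigma(\sqrt nB+\sqrt\tau Z_1)\bigr),\qquad f(x)=F([\diag x,0]).
\]
The function $F$ is invariant under left and right orthogonal transformations. Our goal is therefore
\begin{equation}
\label{eq:goal}
\E f(\sigma(Y))=\E f(\sigma(T_\kappa(Z)))+O_\prec(\tau).
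\end{equation}
By Weyl's inequality $f$ is $n$-Lipschitz for $\|\cdot\|_\infty$. It is also the convolution of a bounded function with $N(0,\tau I/n)$, so its $k$th derivative has Euclidean operator norm at most $C_k(n/\tau)^{k/2}$. We first show that $f$ depends essentially on a small number of linear statistics, and then compare those.

\subsection{Reduction to linear statistics}

Let $m=\lceil\tau^{-12}\rceil$, and from now on let $\eta=\tau^{26}$. We take $\omega$ small enough that $m$ and $1/\eta$ are at most $n^{1/4}$. Choose $0=a_0<\dots<a_m=p$ so that each block $B_k=\{a_{k-1}+1,\dots,a_k\}$ has between $p/(2m)$ and $2p/m$ elements. For $S\in\mR^m$, with $S_0=0$, define
\[
\Lambda(S)_a=\xi_a+\frac{S_k-S_{k-1}}{|B_k|}\quad(a\in B_k),\qquad\psi(S)=f(\Lambda(S)).
\]
The $k$th derivatives of $\psi$ are $O((m/\tau)^{k/2})$.

\begin{lemma}
\label{le:blocks}
Suppose that a random vector $x$ satisfies \eqref{eq:rig} in place of $\sigma$, and that $S_k=\sum_{a\le a_k}(x_a-\xi_a)+O_\prec(\sqrt\eta)$ for each $k$. Then $f(x)=\psi(S)+O_\prec(\tau)$.
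\end{lemma}

\textbf{Proof.}
The second derivatives of $F$ are $n/\tau$ times the second order Hermite coefficients of a function bounded by one. By Bessel's inequality, $\|D^2F\|_\HS^2\le2n^2/\tau^2$.

Let $x_a\ne x_b$, and perturb $[\diag x,0]$ by $s$ in positions $(a,b)$ and $(b,a)$. The resulting symmetric $2\times2$ block has eigenvalues $x_a+s^2/(x_a-x_b)$ and $x_b-s^2/(x_a-x_b)$, up to $O(s^4)$. Write $f_a=\partial f/\partial x_a$. By invariance, the second derivative of $F$ in the unit direction $(e_ae_b'+e_be_a')/\sqrt2$ is $(f_a-f_b)/(x_a-x_b)$. This is the familiar formula for the Hessian of a spectral function \citep{ls}. These directions are orthonormal, so at every point
\begin{equation}
\label{eq:divided}
\sum_{a<b}\Bigl(\frac{f_a-f_b}{x_a-x_b}\Bigr)^2\le\frac{2n^2}{\tau^2}.
\end{equation}
Pairs with $x_a=x_b$ are omitted; for them $f_a=f_b$ by symmetry.

Let $\Pi$ be the orthogonal projection that averages within blocks, and put $\bar x=\xi+\Pi(x-\xi)$. On the segment from $x$ to $\bar x$, two coordinates in the same block differ by $O_\prec(m^{-2/3})$. There \eqref{eq:divided} gives
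\[
|(I-\Pi)\nabla f|^2=\sum_k\frac1{|B_k|}\sum_{a<b\in B_k}(f_a-f_b)^2\prec\frac{n\,m^{-1/3}}{\tau^2}.
\]
By \eqref{eq:rig}, $|x-\xi|\prec n^{-1/2}$. Since $x-\bar x=(I-\Pi)(x-\xi)$, we get $f(x)-f(\bar x)\prec m^{-1/6}/\tau\le\tau$. Finally, $n\|\bar x-\Lambda(S)\|_\infty\prec m\sqrt\eta\prec\tau$. \qed

\medskip
Put $E_k=\xi_{a_k}$, and let $N_\eta^\xi$ be $N_\eta$ with $\sigma$ replaced by $\xi$. Our statistics are
\[
S_k(Y)=\int_{E_k}^3\bigl(N_\eta-N_\eta^\xi\bigr)(E)\,\dd E,\qquad U(Y)=\frac1{\sqrt{np}}\sum_{ij}(Y_{ij}^2-1).
\]
The difference of the unsmoothed counting functions is $O_\prec(1)$, by \eqref{eq:count}. Convolution with $P_\eta$ changes the indicator of $[E_k,3]$ by $O(\eta\log n)$ in $L^1$. So, up to $O_\prec(\eta)$, $S_k$ equals $\sum_a\{(\sigma_a-E_k)_+-(\xi_a-E_k)_+\}$. This differs from $\sum_{a\le a_k}(\sigma_a-\xi_a)$ in $O_\prec(1)$ terms, each of size $O_\prec(n^{-2/3})$. Hence
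\begin{equation}
\label{eq:S}
S_k(Y)=\sum_{a\le a_k}(\sigma_a-\xi_a)+O_\prec(\eta),\qquad f(\sigma(Y))=\psi(S(Y))+O_\prec(\tau).
\end{equation}

\subsection{The kurtosis correction}

Let $V=(S,U)\in\mR^{m+1}$, and regard $\psi$ as a function of $V$. Define $\ba,\bb\in\mR^{m+1}$ by $\ba_{m+1}=1$, $\bb_{m+1}=0$ and, for $k\le m$,
\[
\ba_k=-\frac{\sqrt\gamma}\pi\int_{E_k}^3\im q(E+i\eta)\,\dd E,\qquad\bb_k=-\frac\gamma{2\pi}\int_{E_k}^3\im q^2(E+i\eta)\,\dd E .
\]
Under $\E_\theta$, let each entry independently have the given law with probability $\theta$, and be $N(0,1)$ otherwise. Write $\approx$ for equality up to $O_\prec(\tau^{-C}n^{-1/2})$, with $C$ absolute. We claim that if $\Psi$ and its first five derivatives are bounded by a fixed power of $1/\tau$, then
\begin{align}
\frac{\dd}{\dd\theta}\E_\theta\Psi(V)&\approx\kappa\,\E_\theta\bigl(\tfrac12\partial_\ba^2\Psi+\partial_\bb\Psi\bigr)(V),\label{eq:gen}\\
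\E_\theta\,U\Psi(V)&\approx(2+\theta\kappa)\,\E_\theta\,\partial_\ba\Psi(V).\label{eq:stein}
\end{align}

By \eqref{eq:rankone}, $\partial_{ij}^lS_k$ is $n^{-l/2}$ times an integral of the imaginary part of a linear combination of the monomials $G_{ij}^{\,l-2r}(G_{ii}G_{jj})^r$. Here $\|G\|\le1/\eta$. The derivatives of $U$ have the same form, with $Y_{ij}/\sqrt p$ in place of $G_{ij}$ and constants in place of the diagonal entries; note that $\|Y/\sqrt p\|\prec1$. Consider any product of such monomials containing an off-diagonal factor. Its sum over $(i,j)$ is $O_\prec(n\eta^{-C})$. With one off-diagonal factor this is the operator norm bound for a bilinear form. With two or more it is the Hilbert--Schmidt bound. In the remaining products, \eqref{eq:local} lets us replace $G_{ii}G_{jj}$ by $q$. Since
\[
\log(1-s^2q/n)=-s^2q/n-s^4q^2/(2n^2)-\cdots,
\]
this replaces $\partial_{ij}^2V$ by $2\ba/\sqrt{np}$ and $\partial_{ij}^4V$ by $24\bb/(np)$. Every product of odd total order contains an off-diagonal factor. The chain rule therefore gives
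\begin{equation}
\label{eq:sums}
\begin{aligned}
\frac1{\sqrt{np}}\sum_{ij}\partial_{ij}\Psi(V)&\approx0,&\qquad\frac1{\sqrt{np}}\sum_{ij}\partial_{ij}^2\Psi(V)&\approx2\partial_\ba\Psi,\\
\sum_{ij}\partial_{ij}^3\Psi(V)&\approx0,&\sum_{ij}\partial_{ij}^4\Psi(V)&\approx12\partial_\ba^2\Psi+24\partial_\bb\Psi .
\end{aligned}
\end{equation}

We also have $|\partial_{ij}^l\Psi(V)|\le\tau^{-C}n^{-l/2}(1+|Y_{ij}|)^l$ everywhere, for $l\le5$. Let $\kappa_3$ be the third moment of the given law. Differentiating as in \eqref{eq:interp}, and expanding in the entry $(i,j)$ about zero, we find
\begin{align*}
\frac{\dd}{\dd\theta}\E_\theta\Psi(V)&\approx\sum_{ij}\E_\theta\Bigl(\frac{\kappa_3}6\partial_{ij}^3+\frac\kappa{24}\partial_{ij}^4\Bigr)\Psi(V),\\
\E_\theta\,U\Psi(V)&\approx\frac1{\sqrt{np}}\sum_{ij}\E_\theta\Bigl(\theta\kappa_3\partial_{ij}+\frac{2+\theta\kappa}2\partial_{ij}^2\Bigr)\Psi(V).
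\end{align*}
Here the derivatives at $Y_{ij}=0$ have been replaced by their expectations over $Y_{ij}$. Because $\E_\theta Y_{ij}=0$, this costs only a fifth derivative in the first line and a third derivative in the second. With \eqref{eq:sums}, we have proved \eqref{eq:gen} and \eqref{eq:stein}.

Now set
\[
\beta_\theta=\Bigl(\frac{2+\kappa}{2+\theta\kappa}\Bigr)^{1/2},\qquad V_\theta=V+(1-\theta)\kappa\bb+(\beta_\theta-1)U\ba .
\]
If $\kappa=-2$, take $\beta_\theta=0$ for all $\theta$; in that case $U=0$ almost surely under $\E_1$. Thus $V_1=V$ under $\E_1$ in all cases, and $\beta_0=\beta$. Apply \eqref{eq:gen} to $\Psi(V)=\psi(V_\theta)$ and add the explicit derivative in $\theta$. The terms in $\partial_\bb\psi$ cancel, leaving
\[
\frac{\dd}{\dd\theta}\E_\theta\psi(V_\theta)\approx\frac\kappa2\beta_\theta^2\,\E_\theta(\partial_\ba^2\psi)(V_\theta)+\frac{\dd\beta_\theta}{\dd\theta}\,\E_\theta\,U(\partial_\ba\psi)(V_\theta).
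\]
By \eqref{eq:stein}, the last expectation is $\approx(2+\theta\kappa)\beta_\theta\,\E_\theta(\partial_\ba^2\psi)(V_\theta)$. Since $(2+\theta\kappa)\,\dd\beta_\theta/\dd\theta=-\kappa\beta_\theta/2$, the two main terms cancel. The function $\beta_\theta$ is monotone and bounded, so the errors can be integrated. We obtain
\begin{equation}
\label{eq:shift}
\E\psi(V(Y))\approx\E\psi\bigl(V(Z)+\kappa\bb+(\beta-1)U(Z)\ba\bigr).
\end{equation}
We fix $\omega$ so small that the error here is $O_\prec(\tau)$.

It remains to identify the shift. We have $U(Z)=\sqrt{np}\,(\bar\mu-1)\prec1$. On the support of $\rho$, \eqref{eq:Delta} gives
\begin{align*}
p\,\Delta(E)\rho(E)&=(\beta-1)U\,\frac{\sin\vartheta}\pi+\kappa\,\frac{\sin2\vartheta}{2\pi}\\
&=-(\beta-1)U\,\frac{\sqrt\gamma}\pi\im q(E)-\kappa\,\frac\gamma{2\pi}\im q^2(E).
\end{align*}
Both $\Delta$ and its derivative are $O_\prec(1/n)$ on $[0,3]$. So by \eqref{eq:rig} and the H\"older continuity of $q$,
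\begin{align*}
\sum_{a\le a_k}\Delta(\sigma_a(Z))&=p\int_{E_k}^3\Delta\rho\,\dd E+O_\prec(n^{-1})\\
&=(\beta-1)U\ba_k+\kappa\bb_k+O_\prec(\sqrt\eta).
\end{align*}
The vector $\sigma(T_\kappa(Z))$, with entries $\sigma_a(Z)+\Delta(\sigma_a(Z))$, satisfies \eqref{eq:rig}. By Lemma \ref{le:blocks} and \eqref{eq:S}, the right side of \eqref{eq:shift} is therefore $\E f(\sigma(T_\kappa(Z)))+O_\prec(\tau)$. By \eqref{eq:S}, the left side is $\E f(\sigma(Y))+O_\prec(\tau)$. All bounds are uniform in $\phi$, so \eqref{eq:goal} and Proposition \ref{pr:div} are proved. \qed

\end{document}
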